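# Lazy Variable Importance Finds Pure Noise Significant at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy variable importance tests a feature of a fitted neural network in three steps: it replaces the feature by its mean, corrects the weights by a linearized fit, and studentizes the change in held-out loss. Singh, Pennella, Kabir and Shen (2026) give an $o_p(n^{-1/2})$ remainder for this procedure in binary classification and conclude that the statistic can be compared with a normal quantile. We show that this conclusion fails even with a fixed architecture, an exact empirical risk minimizer, Gaussian or bounded spherical features, and labels independent of the features. For every norm-constrained ReLU architecture with at least three first-layer neurons, the statistic is not bounded in probability. With one hidden layer of any width $m\ge3$ and $p\ge4$ features, it has exact order $\sqrt{\log n}$ and is positive with probability bounded away from zero. Lowering the nominal level therefore does not lower the limiting Type I error. For $m=3$ we find the limit law. The limiting Type I error is then between $0.30$ and $0.33$ for ten features, at every level, and it tends to $1/3$ as $p$ grows. Retraining, in the same one-hidden-layer examples, has Type I error tending to zero.

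**Keywords**: Funk Transform, Lazy Training, ReLU Networks, Type I Error, Variable Importance

## 1 Introduction

A common way to ask whether a neural network needs a feature is to remove the feature, train again, and compare held-out losses. Since retraining is expensive, lazy variable importance (VI) replaces it by a penalized fit of the network linearized at its trained weights. The method is used to produce $p$-values, which are then often corrected for multiplicity. The goal of this paper is to find the null behavior of these $p$-values in the simplest example, and thereby to show how far the theory of lazy VI can be taken.

### 1.1 Related Literature

Williamson et al. (2023) developed the general framework for inference on VI. Gao et al. (2022) introduced the lazy estimator for regression. Singh et al. (2026) extended it to binary classification over the spectrally normalized networks of Bartlett et al. (2017). Their Theorem 25 writes the estimator, under the null hypothesis, as an average of influence functions plus $o_p(n^{-1/2})$. From this they infer a one-sided $Z$-test.

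It is known that the influence function vanishes under the null, so such an expansion does not determine the law of the studentized statistic. Remedies include further sample splitting (Williamson et al., 2023), data perturbation (Dai et al., 2022) and variance inflation (Verdinelli and Wasserman, 2024). Reyero-Lobo et al. (2026) give a recent alternative. The vanishing influence function does not by itself make the uncorrected test invalid. For nested regular models, tests of this kind are conservative (Clark and West, 2007), and Singh et al. report empirical sizes close to the nominal one. The familiar failures of methods that avoid retraining come from dependence among features (Hooker et al., 2021; Gao et al., 2022). Ours occurs with independent features.

Our starting point is that likelihood ratios can diverge in unidentifiable models (Hartigan, 1985). Fukumizu (2003) proved a $\log n$ lower bound for neural networks with redundant units. Shen et al. (2020) determined how many free knots a univariate spline needs before a $\log n$ rate appears. Proposition 4 below is a version of this phenomenon, and we use it as a tool. Its proof counts nearly orthogonal thin signals, as in Arias-Castro et al. (2005), and uses the truncated second moment method (see Ingster and Suslina, 2003). The size of the overfit does not determine the sign of the VI statistic, however. For that we need its shape, and the effect of mean imputation on that shape.

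### 1.2 Our Contributions

All results concern labels that are independent of the features.

- **At every depth**, the lazy VI statistic is not bounded in probability, so it has no normal limit (Theorem 10).
- **With one hidden layer of any width $m\ge3$**, its $p$-value accumulates at $0$ and $1$, and the Type I error stays above a positive constant that does not depend on the level. No critical value of order $o(\sqrt{\log n})$ changes this, whereas retraining does (Theorem 11).
- **With three neurons**, we obtain the joint limit law of the statistics of all features (Theorem 12). For large $p$, about a third of the noise features are declared important, with or without a Bonferroni correction (Corollary 13).

### 1.3 Notations

We write $|x|$ for the Euclidean norm, $\mathbb S$ for the unit sphere of $\mathbb R^p$, and $\mu$ for the uniform probability measure on $\mathbb S$. For $e\in\mathbb S$, $P_e$ is the orthogonal projection onto $e^\perp$. For the $j$th coordinate vector $e_j$ we write $P_j$. We put $\|g\|^2=\mathbb E g(X)^2$, with inner product $\langle\cdot,\cdot\rangle$.

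A function is *homogeneous* if $g(tx)=tg(x)$ for $t\ge0$, and then $\|g\|_\infty=\sup_{\mathbb S}|g|$. The ReLU is $\varphi$ and the sigmoid is $\sigma$. Positive constants $c,C$ may change from line to line. They may depend on the architecture, the norm bounds and the law of $X$, but not on $n$.

### 1.4 Organization of the Paper

Section 2 collects the published results that we use. Section 3 describes the example and states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 The Cosine and Funk Transforms

For a function or finite measure $\nu$ on $\mathbb S$, let $\nu_l$ be its component in the spherical harmonics of degree $l$. The cosine transform of $\nu$ is $x\mapsto\int|w\cdot x|\,d\nu(w)$. The Funk transform $\mathcal R h(e)$ is the average of $h$ over $\mathbb S\cap e^\perp$. It is self-adjoint and extends to measures by duality.

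**Lemma 1** (Groemer, 1996, Section 3.4). *Let $p\ge3$. Both transforms annihilate harmonics of odd degree. On harmonics of even degree $l$, the cosine transform acts as a scalar of absolute value $\asymp(1+l)^{-(p+2)/2}$, and $\mathcal R$ acts as a scalar of absolute value $\asymp(1+l)^{-(p-2)/2}$.*

The use of the first estimate to bound sums of ridge functions from below goes back to Bourgain et al. (1989).

### 2.2 Empirical Processes

Networks of a fixed ReLU architecture, with arbitrary weights and biases, form a VC-subgraph class (Bartlett et al., 2019). So do affine functions multiplied by indicators of half-spaces.

**Lemma 2** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *Let $\mathcal G$ be a subset of a fixed VC-subgraph class, with envelope $E$. For $0<\varepsilon<1$, it has an $L_2$ net of radius $\varepsilon\|E\|$ with at most $(C/\varepsilon)^C$ elements. Moreover, $\mathbb E\sup_{g\in\mathcal G}|\sum_{i\le n}(g(X_i)-\mathbb Eg)|\le C\sqrt n\,\|E\|$.*

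We also use Bernstein's inequality. A sum of independent centered variables, each bounded by $b$ and with total variance $v$, is at most $\sqrt{2vy}+by$ in absolute value with probability at least $1-2e^{-y}$.

### 2.3 The Framework of Variable Importance

Let $\ell(a,y)=-ya+\log(1+e^a)$. Given a class $\mathcal F$, let $\mathcal F_{-j}$ consist of its members that ignore feature $j$. The importance of that feature is
$$\psi_j=\min_{f\in\mathcal F_{-j}}\mathbb E\,\ell(f(X),Y)-\min_{f\in\mathcal F}\mathbb E\,\ell(f(X),Y),$$
and the problem is to test $H_0:\psi_j=0$ against $H_1:\psi_j>0$.

## 3 Main Results

### 3.1 Problem Setup

We use the class of Singh et al. (2026),
$$\mathcal F=\big\{h_\theta(x)=W_L\varphi(W_{L-1}\cdots\varphi(W_1x)):\ \|W_i\|_{op}\le\kappa_i,\ \|W_i^T\|_{2,1}\le b_i\big\}.$$
Here $\|W_i^T\|_{2,1}$ is the sum of the Euclidean norms of the rows of $W_i$, and $\kappa_i,b_i>0$. The first hidden layer has $m$ neurons. The fit $\hat f=h_{\theta_f}$ minimizes the empirical loss over $\mathcal F$ on $n$ i.i.d. training observations.

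Their Algorithm 1 tests feature $j$ as follows. Let $\tilde x=P_jx+\bar X_je_j$, where $\bar X_j$ is the training mean of the feature. Let $\Phi$ have rows $\nabla_\theta h_{\theta_f}(\tilde X_i)$, with $\varphi'(0)=0$, and let $K=\Phi\Phi^T$. Put
$$\Delta\theta_j=\arg\min_w\ \frac1n\sum_{i=1}^n\ell\big(\hat f(\tilde X_i)+(\Phi w)_i,\,Y_i\big)+\frac\lambda2|w|^2,\qquad \hat g_j(x)=h_{\theta_f+\Delta\theta_j}(\tilde x).$$
On $n'$ new observations, compute the mean $\hat\psi_j$ and the variance $\hat\tau_j^2$ of $\ell(\hat g_j(X),Y)-\ell(\hat f(X),Y)$. The test rejects at level $\alpha$ if
$$T_j=\sqrt{n'}\,\hat\psi_j/\hat\tau_j$$
exceeds the upper $\alpha$-quantile of $N(0,1)$. We set $T_j=0$ if $\hat\tau_j=0$.

For a nonzero homogeneous $g$, define
$$\iota(g)=\frac{\int|g|\,d\mu}{(\int g^2d\mu)^{1/2}},\qquad \rho_g(e)=\frac{\|g\circ P_e\|^2}{\|g\|^2}.$$
Three quantities govern $T_j$:

- (I) the size $\|\hat f\|$ of the overfit, studied in Section 3.3;
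- (II) its spread $\iota(\hat f)$, which is small when $\hat f^2$ is concentrated on a small set, studied in Section 3.4;
- (III) the factor $\rho_{\hat f}(e_j)$ by which imputation changes its squared norm, studied in Section 3.5.

### 3.2 Assumptions

- **(B1) (Pure noise)** $X$ is spherically symmetric in $\mathbb R^p$, $p\ge3$, with $X\ne0$ almost surely and $\mathbb P(|X|>t)\le Ce^{-ct^2}$. The label $Y\sim\mathrm{Ber}(1/2)$ is independent of $X$.
- **(B2) (Architecture and split)** The dimension, the depth $L\ge2$, the widths and the norm bounds are fixed, and $m\ge3$. Also $n'/n\to\omega\in(0,\infty)$.
- **(B3) (Ties)** The minimizer is chosen so that $\hat f\circ O$ has the same law as $\hat f$ for every orthogonal matrix $O$.
- **(B4) (Penalty)** Either (a) $\lambda\ge n^{-1/4}(1\vee\|K\|_{op}/4)$, or (b) $L=2$ and $1/\lambda=O_p(1)$. The penalty may depend on the training data.

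Under (B1) the true logit is $0\in\mathcal F$, and every null hypothesis holds. The assumption covers independent standard normal features, which Singh et al. use in their simulations. It also covers the uniform law on a ball or sphere, which is bounded as their theory requires. Their condition on the number of weights holds because that number is fixed. The eigenvalue decay in their Assumption (A1) holds because $K$ has bounded rank.

The class $\mathcal F$ is invariant under rotations of the input. Hence (B3) is automatic if the fitted function is almost surely unique. Otherwise it can be arranged by applying a random orthogonal matrix to the inputs before fitting and undoing it afterwards.

Case (a) of (B4) contains every penalty allowed by their Assumption (A2). Case (b) contains cross-validation over a fixed positive grid.

### 3.3 Convergence Rate of $\hat f$

An *$m$-neuron network* is a function $g(x)=\sum_{j=1}^ma_j\varphi(w_j\cdot x)$ with $w_j\in\mathbb S$ and arbitrary real $a_j$. Its *nodes* are the $2m$ points $\pm w_j$, counted with multiplicity. A point $x\in\mathbb S$ *splits* a set of nodes if $y\cdot x>0>y'\cdot x$ for two members $y,y'$ of the set. Let $\delta_g(x)$ be the minimum of $1$ and the diameters of all triples of nodes split by $x$.

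The first lemma says that a network can be much larger than its norm only between the kinks of three nearly parallel neurons.

**Lemma 3.** *For every $m$-neuron network $g$, every $x\in\mathbb S$ and every $\delta\in(0,1]$,*
$$|g(x)|\le C\|g\|\,\delta_g(x)^{-1/2},\tag{1}$$
$$|g(x)|\le C\|g\|\,\delta^{-1/2}+2\delta\sum_j|a_j|.\tag{2}$$

**Proposition 4.** *Under (B1) and (B2), $c\log n\le n\|\hat f\|^2\le C\log n$ with probability tending to one. If $L=2$, then*
$$\frac{n\|\hat f\|^2}{8\log n}\xrightarrow{p}A:=\frac{p-1}3\Big\lfloor\frac m3\Big\rfloor .$$

### 3.4 Concentration of $\hat f$ on Thin Sets

The spread-out part of a network can be removed by a perturbation of the weights that is comparable to the norm of the network, however large the weights are.

**Lemma 5.** *For every $\varepsilon\in(0,1)$ there is $D<\infty$ with the following property. Let $g(x)=\sum_{j=1}^ms_j\varphi(z_j\cdot x)$ be nonzero, with $s_j=\pm1$ and $z_j\in\mathbb R^p$. Then there is $g'(x)=\sum_js_j\varphi(z_j'\cdot x)$ such that, with $B=\{g'\ne0\}$,*
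$$\sum_j|z'_j-z_j|\le D\|g\|,\qquad\mu(B)\le\varepsilon,\qquad\|(g-g')1_B\|\le\varepsilon\|g\|.$$

The removed part is too simple to correlate strongly with the label noise, so a minimizer puts a vanishing share of its norm there.

**Theorem 6.** *Under (B1) and (B2) with $L=2$, $\iota(\hat f)\xrightarrow{p}0$.*

### 3.5 The Effect of Mean Imputation

Let $\nu_g$ be the probability measure on $\mathbb S$ with density proportional to $g^2$. By homogeneity, $\rho_g$ does not depend on the law of $|X|$. Computing it with Gaussian $X$ gives
$$\rho_g=\frac{p-1}p\,\mathcal R\nu_g,\qquad\text{so}\qquad\int\rho_g\,d\mu=1-\frac1p.\tag{3}$$

Thus imputation reduces the overfit on average, and for linear $g$ it never increases it. A function concentrated on a thin slab behaves differently. Projection shrinks the component of $X$ normal to the slab, and so moves more probability into it.

**Theorem 7.** *Let $p\ge4$, and let $g$ range over nonzero $m$-neuron networks.*

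1. *There are $\pi(p,m)>0$ and $\varepsilon_0>0$ such that $\iota(g)\le\varepsilon_0$ implies $\mu\{\rho_g>2\}\ge\pi(p,m)$.*
2. *For every $b>0$ there is $\varepsilon>0$ such that $\iota(g)\le\varepsilon$ implies $\mu\{|\rho_g-1|\le\varepsilon\}\le b$.*

For three neurons the factor can be computed. Put
$$\varrho(s,t)=\frac{(1-s^2-t^2)^{3/2}}{(1-s^2)^2}.$$

**Lemma 8.** *Let $p\ge3$, and let $g_n$ be three-neuron networks with $\iota(g_n)\to0$. There are orthonormal pairs $(v_n,u_n)$ such that, in $\mu$-measure as functions of $e$,*
$$\rho_{g_n}(e)-\varrho(v_n\cdot e,u_n\cdot e)\to0,\qquad\frac{\langle g_n\circ P_e,g_n\rangle}{\|g_n\|^2}\to0 .$$

### 3.6 Bounding the Lazy Correction

The lazy step is too small to undo the effect of imputation.

**Proposition 9.** *Under (B1)–(B4), $|\Delta\theta_j|=o_p(\sqrt{\log n/n})$, and*
$$\hat\psi_j=\frac{\|\hat f\circ P_j\|^2-\|\hat f\|^2}8+o_p\Big(\frac{\log n}n\Big),\qquad\hat\tau_j^2=\frac{\|\hat f\circ P_j-\hat f\|^2}4+o_p\Big(\frac{\log n}n\Big).$$

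### 3.7 Lazy VI Under the Null Hypothesis

We can now state the main theorems.

**Theorem 10 (Any depth).** *Under (B1)–(B4), for every $b<1/p$ there is $c>0$ such that*
$$\liminf_{n\to\infty}\mathbb P\big(T_j\le-c\sqrt{\log n}\big)\ge b.$$
*In particular, $T_j$ does not converge in distribution.*

**Theorem 11 (One hidden layer, any width).** *Assume (B1)–(B4), with $L=2$ and $p\ge4$.*

1. *Both $|T_j|/\sqrt{\log n}$ and $n|\hat\psi_j|/\log n$ are bounded away from zero and infinity in probability.*
2. *For every sequence of critical values $z_n=o(\sqrt{\log n})$,*
$$\liminf_{n\to\infty}\mathbb P(T_j>z_n)\ge\pi(p,m)>0 .$$
3. *If $\hat g_j$ is replaced by an empirical risk minimizer over $\mathcal F_{-j}$, then $T_j\xrightarrow{p}-\infty$.*

**Theorem 12 (Limit law).** *Assume (B1)–(B4), with $L=2$ and $m=3$. Let $(V,U)$ be a uniformly distributed orthonormal pair in $\mathbb R^p$, and let $\varrho_j=\varrho(V_j,U_j)$. Then*
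$$\Big(\frac{T_j}{\sqrt{\log n}}\Big)_{j\le p}\xrightarrow{d}\Big(\sqrt{\frac{\omega(p-1)}6}\ \frac{\varrho_j-1}{\sqrt{\varrho_j+1}}\Big)_{j\le p}.$$

**Corollary 13.** *In the setting of Theorem 12, the Type I error at every level $\alpha\in(0,1)$ converges to the same number $\pi_p=\mathbb P(\varrho_1>1)$, and*
$$\frac2\pi\arctan\sqrt{\frac{p-5/2}{3(p-1)}}\ \le\ \pi_p\ \le\ \frac2\pi\arctan\sqrt{\frac{p-2}{3(p-3/2)}}.$$
*In particular, $\pi_p>1/6$ for all $p\ge3$, $0.30<\pi_{10}<0.33$, and $\pi_p\to1/3$. If $n\to\infty$ and then $p\to\infty$, the fraction of features rejected at the Bonferroni level $\alpha/p$ tends to $1/3$ in probability.*

## 4 Discussions and Conclusions

The example is consistent with the $o_p(n^{-1/2})$ expansion of Singh et al. (2026), whose leading term is zero here. It refutes the $Z$-test drawn from that expansion, and it limits how far the remainder can be sharpened. With one hidden layer, the remainder has exact order $\log n/n$, while the estimated standard error has order $\sqrt{\log n}/n$. In this example, critical values $z_n$ with $z_n/\sqrt{\log n}\to\infty$ send the Type I error to zero. Critical values $o(\sqrt{\log n})$ do no better asymptotically than the critical value $0$.

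The results have three limitations.

1. For $L\ge3$ we prove divergence only in the negative direction. A deeper network can concentrate near finitely many rays, which a typical hyperplane misses, and we have not ruled this out for the minimizer.
2. For $m>3$ the constant $\pi(p,m)$ is not explicit and may be below $0.05$. Theorem 11 then shows invalidity at all sufficiently small levels, which are the levels used in multiple testing.
3. The theorems are asymptotic and concern global minimizers, as does the theory of Singh et al. Divergence at rate $\sqrt{\log n}$ is slow, so there is no conflict with their simulations, which use early stopping and $n=5000$.

## Appendix

- Appendix A proves the two deterministic lemmas on networks.
- Appendix B treats the empirical risk minimizer.
- Appendix C treats mean imputation.
- Appendix D bounds the lazy correction.
- Appendix E proves the main theorems.

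Under (B1), $|X|$ is independent of $X/|X|$, so $\|g\|^2=\mathbb E|X|^2\int g^2d\mu$ for homogeneous $g$. In Appendices A and C we may therefore take $X\sim\mu$.

## A Technical Results for ReLU Networks

### A.1 Proof of Lemma 3

Since $\varphi(t)=(t+|t|)/2$, the odd part of $g$ is linear. It is orthogonal to the even part, so it is bounded on $\mathbb S$ by $C\|g\|$. The even part is the cosine transform of the even measure
$$\beta=\tfrac14\sum_ja_j(\delta_{w_j}+\delta_{-w_j}).$$
Lemma 1 gives $\sum_l(1+l)^{-(p+2)}\|\beta_l\|^2\le C\|g\|^2$.

For $r\le1$, call a smooth function $\chi$ on $\mathbb R^p$ an *$r$-bump* if it is supported in a ball of radius $2r$ and its derivatives of order $i$ are bounded by $Cr^{1-i}$ for $0\le i\le2p$. Its restriction to $\mathbb S$ satisfies $\|\chi\|^2\le Cr^{p+1}$. Applying the spherical Laplacian $p$ times gives $\sum_l(1+l)^{4p}\|\chi_l\|^2\le Cr^{p+1-4p}$. Splitting the sum at $l=1/r$, we obtain $\sum_l(1+l)^{p+2}\|\chi_l\|^2\le C/r$. By Cauchy–Schwarz,
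$$\Big|\int\chi\,d\beta\Big|\le C\|g\|\,r^{-1/2}.\tag{4}$$
It remains to interpolate $w\mapsto|w\cdot x|$ at the nodes by bumps. We use a partition of unity of Whitney type.

*Proof of (1).* There are fewer than $4m^2$ distances between nodes. Hence for some $\delta=4^{-i}\delta_g(x)$ with $1\le i\le4m^2$, none of them lies in $(\delta,4\delta]$. The nodes then fall into clusters of diameter at most $\delta$, at mutual distances above $4\delta$. Since $\delta<\delta_g(x)$, each cluster either has at most two nodes or is not split by $x$. In both cases, $|w\cdot x|$ agrees on the cluster with an affine function whose gradient has norm at most one.

Assign a radius $r_y\ge\delta$ and an affine function $A_y$ to each node $y$:

- If $|y\cdot x|\ge4\delta$, let $r_y=|y\cdot x|/4$ and $A_y(w)=\operatorname{sgn}(y\cdot x)\,w\cdot x$.
- Otherwise let $r_y=\delta$, and let $A_y$ be the affine function of the cluster of $y$.

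On the ball $B(y,2r_y)$ we have $|A_y|\le6r_y$, and $A_y(w)=|w\cdot x|$ at every node $w$ in that ball.

Fix a smooth $\zeta:\mathbb R^p\to[0,1]$ that equals one on $B(0,1)$ and vanishes outside $B(0,2)$. Let $\zeta_y(w)=\zeta((w-y)/r_y)$. Order the nodes by decreasing $r_y$, and put
$$\chi_y=A_y\,\zeta_y\prod_{y'\text{ before }y}(1-\zeta_{y'}).$$
Because $r_{y'}\ge r_y$ in the product, $\chi_y$ is an $r_y$-bump. At every node $w$,
$$\sum_y\chi_y(w)=|w\cdot x|\Big(1-\prod_y(1-\zeta_y(w))\Big)=|w\cdot x|.\tag{5}$$
Integrating against $\beta$ and using (4) proves (1).

*Proof of (2).* For the given $\delta$, make the same construction using only the nodes with $|y\cdot x|\ge4\delta$. The first equality in (5) still holds at all nodes. So the sum equals $|w\cdot x|$ at the nodes used, and differs from it by at most $4\delta$ at the others. Since $\beta$ has total variation at most $\frac12\sum|a_j|$, (2) follows. ∎

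### A.2 Proof of Lemma 5

Suppose the lemma fails for some $\varepsilon$. Then there are networks $g_n$ of norm one for which it fails with $D=n$. Pass to a subsequence along which the signs $s_j$ are constant and each neuron is of one of two types. A neuron is *light* if $z_j$ is bounded. It is *heavy* if $|z_j|\to\infty$ and $z_j/|z_j|\to v_j$. For light neurons, put $z_j'=0$.

On tuples $(y_j)$ of vectors indexed by the heavy neurons, define the linear map
$$\mathcal A(y)(x)=\sum_{j\text{ heavy}}s_j1\{v_j\cdot x>0\}\,y_j\cdot x .$$
Let $\mathbb S_a=\{x\in\mathbb S:|v_j\cdot x|>a\text{ for all heavy }j\}$. For each $a>0$ and large $n$, the sum of the heavy neurons equals $\mathcal A(z)$ on $\mathbb S_a$. This sum has bounded norm, since $g_n$ and the light neurons do.

For small $a$, the set $\mathbb S_a$ meets every open cell cut out by the hyperplanes $v_j^\perp$. The $L_2(\mathbb S_a)$ norm is then a norm on the finite-dimensional range of $\mathcal A$, so $\mathcal A(z)$ is bounded. Applying a linear right inverse of $\mathcal A$, we find $z'$ with $\mathcal A(z')=0$ and $z'-z$ bounded.

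For heavy neurons we still have $z'_j/|z'_j|\to v_j$. Hence, for each $a>0$, $g_n'$ vanishes on $\mathbb S_a$ when $n$ is large. This gives $\mu(B)\to0$. Since $\|g_n-g_n'\|_\infty\le\sum|z_j'-z_j|$ is bounded, also $\|(g_n-g'_n)1_B\|\to0$. All three conclusions hold for large $n$, a contradiction. ∎

## B Technical Results for the Empirical Risk Minimizer

### B.1 A Uniform Expansion of the Likelihood

Let $\xi_i=2Y_i-1$, and note that $\ell(a,Y_i)=\log2-\xi_ia/2+\log\cosh(a/2)$. Thus $\hat f$ maximizes $\Lambda_n=Z_n-Q_n$, where
$$Z_n(g)=\frac12\sum_i\xi_ig(X_i),\qquad Q_n(g)=\sum_i\log\cosh\frac{g(X_i)}2 .$$

Let $\mathcal G=\mathcal F-\mathcal F$, which contains $\mathcal F$. Its members are homogeneous and $C$-Lipschitz. They are also Lipschitz in a bounded parameter, so $\mathcal G$ has an $n^{-2}$-net in $\|\cdot\|_\infty$ with $n^C$ elements. Each $g\in\mathcal G$ satisfies $|g|\ge\|g\|_\infty/2$ on a cap of radius $c\|g\|_\infty$, and hence
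$$\|g\|_\infty\le C\|g\|^{2/(p+1)}.\tag{6}$$
Using the independence of $|X|$ and $X/|X|$, we also have
$$\mathbb EQ_n(g)\ge cn\|g\|^2,\qquad\Big|\mathbb EQ_n(g)-\frac{n\|g\|^2}8\Big|\le n\,\mathbb Eg^4\le Cn\|g\|_\infty^2\|g\|^2.\tag{7}$$
For the first inequality, restrict the expectation to $|X|\le C$.

**Lemma 14.** *With probability tending to one, simultaneously for all $g\in\mathcal G$,*
$$|Z_n(g)|\le C\sqrt{n\log n}\,\|g\|+1,\qquad|Q_n(g)-\mathbb EQ_n(g)|\le o(1)\,(1\vee n\|g\|^2).$$

*Proof.* Replace $X_i$ by $X_i1\{|X_i|\le\log n\}$. This leaves the sample unchanged with probability tending to one, and it changes $\mathbb EQ_n$ by $o(1)$ uniformly.

Fix $g$ and put $g^\circ=g/(1\vee\sqrt n\|g\|)$, which again lies in $\mathcal G$. By (6), $|g^\circ(X_i)|\le\eta_n:=Cn^{-1/(p+1)}\log n$. Bernstein's inequality gives
$$|Z_n(g^\circ)|\le\sqrt{2y}\,\sqrt n\|g^\circ\|/2+\eta_ny\tag{8}$$
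with probability at least $1-2e^{-y}$.

The summands of $Q_n(g)/(1\vee n\|g\|^2)$ lie between $0$ and $g^\circ(X_i)^2\le\eta_n^2$, and their total variance is at most $\eta_n^2$. With the same probability, their centered sum is therefore at most $\eta_n\sqrt{2y}+\eta_n^2y$ in absolute value.

Take $y=C\log n$ and a union bound over the net. Passing from the net to $\mathcal G$ costs $O(\log n/n)$. ∎

By (6), (7) and Lemma 14, for every fixed $C_0$,
$$\Lambda_n(g)=Z_n(g)-\frac{n\|g\|^2}8+o_p(\log n)\quad\text{uniformly over }g\in\mathcal G\text{ with }n\|g\|^2\le C_0\log n.\tag{9}$$

### B.2 Proof of Proposition 4

*Upper bound on the norm.* Since $\Lambda_n(\hat f)\ge\Lambda_n(0)=0$, Lemma 14 and (7) give $cn\|\hat f\|^2\le C\sqrt{n\log n}\|\hat f\|+2$. Hence $n\|\hat f\|^2\le C\log n$ with probability tending to one.

*Lower bound on the likelihood.* Let $k=\lfloor m/3\rfloor$, and fix $0<\beta<\gamma<(p-1)/3$. For orthonormal $v,u$, put
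$$t_v(x)=c_0\big[\varphi((v+\eta u)\cdot x)+\varphi((v-\eta u)\cdot x)-2\varphi(v\cdot x)\big]=c_0\big(\eta|u\cdot x|-|v\cdot x|\big)_+ .$$
For a small fixed $c_0$, every sum of at most $k$ such functions with $\eta\le1$ lies in $\mathcal F$. When $L\ge3$, the sum is nonnegative and passes through one neuron in each later layer. Since $\|t_v\|^2\asymp\eta^3$, we can choose $\eta\asymp(\log n/n)^{1/3}$ so that $n\|t_v\|^2=8\beta\log n$.

Let $N=\lceil n^\gamma\rceil$. Choose $kN$ vectors $v$ whose lines make pairwise angles at least $\vartheta=cn^{-\gamma/(p-1)}$, and choose any $u\perp v$ for each. On $\mathbb S$ we have $0\le t_v\le c_0\eta1\{|v\cdot x|\le\eta\}$, and two of these slabs intersect in measure at most $C\eta^2/\vartheta$. So for distinct $v,v'$,
$$0\le n\langle t_v,t_{v'}\rangle\le Cn\eta^4/\vartheta\to0.\tag{10}$$

Divide the functions into $k$ families of size $N$. The variable $e^{\Lambda_n(t)}=\prod_i(1+\xi_i\tanh(t(X_i)/2))$ is the likelihood ratio of the model with logit $t$. Under that model, $\Lambda_n(t)$ has mean $(\beta+o(1))\log n$ and variance $O(\log n)$. For one family and $0<a<\gamma-\beta$, let
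$$M=\frac1N\sum_te^{\Lambda_n(t)}\,1\{|\Lambda_n(t)-\beta\log n|\le a\log n\}.$$
A change of measure and Chebyshev's inequality give $\mathbb EM\to1$. By (10),
$$\mathbb EM^2\le\frac{n^{\beta+a}}N+\max_{t\ne t'}e^{n\langle t,t'\rangle/4}\to1 .$$
Hence, with probability tending to one, $M>0$ and the family contains a $t$ with $\Lambda_n(t)\ge(\beta-a)\log n$.

Add one such function from each family. By (9) and (10), their values of $\Lambda_n$ add, up to $o_p(\log n)$. Letting $a\downarrow0$ and $\beta\uparrow(p-1)/3$ gives, at every depth,
$$\Lambda_n(\hat f)\ge(A-o_p(1))\log n.\tag{11}$$
Since $\Lambda_n\le Z_n$, Lemma 14 now gives $n\|\hat f\|^2\ge c\log n$.

*The constant for $L=2$.* Let $f\in\mathcal F$ satisfy $n\|f\|^2\le C\log n$. Define the diameter of three neurons as the smallest diameter of a triple containing one node from each. Choose $k$ disjoint triples of neurons greedily, each of smallest diameter among the neurons that remain. Let $v_i$ be a node of the $i$th chosen triple.

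Suppose $x$ splits three nodes of diameter $\delta<1$. They belong to three different neurons, and each satisfies $|y\cdot x|\le\delta$. Fewer than three neurons were left over, so some chosen triple contains one of these neurons. The first such triple has diameter at most $\delta$, so $|v_i\cdot x|\le2\delta$ for its index $i$. Thus $\delta_f(x)\ge\frac12\min_i|v_i\cdot x|$.

Put $h=n^{-1/3}$, and combine (1) with (2) at $\delta=h$. Since $\sum|a_j|\le C$ on $\mathcal F$,
$$f(x)^2\le\frac{C\log n}n\sum_{i=1}^k\frac1{|v_i\cdot x|+h},\qquad x\in\mathbb S.$$
After doubling $C$, this remains true if each $v_i$ is moved to a fixed $h$-net of $\mathbb S$.

We obtain at most $Cn^A$ envelopes, each of norm at most $C\log n/\sqrt n$. By Lemma 2, the functions under consideration have an $n^{-1/2}$-net in $\|\cdot\|$ with at most $n^A(\log n)^C$ elements. Apply (8) on this net with $y=A\log n+\sqrt{\log n}$, and apply Lemma 14 to the difference between $\hat f$ and its nearest net point. With $s=\sqrt n\|\hat f\|/2$, (9) yields
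$$\Lambda_n(\hat f)\le s\sqrt{2A\log n}-\frac{s^2}2+o_p(\log n)=A\log n-\frac12\big(s-\sqrt{2A\log n}\big)^2+o_p(\log n).$$
Comparison with (11) gives $s^2/\log n\xrightarrow{p}2A$. ∎

### B.3 Proof of Theorem 6

Let $a_j$ and $w_j$ now denote the actual weights of $\hat f$. Put $z_j=|a_j|w_j$ and $s_j=\operatorname{sgn}a_j$, with $s_j=1$ if $a_j=0$. Fix $\varepsilon$, and let $f'$ and $B$ be given by Lemma 5 for $g=\hat f$. Put $b=D\|\hat f\|=o_p(1)$.

The network $f'$ is realized by the weights
$$a_j'=s_j(|a_j|+\sqrt b),\qquad w_j'=\frac{z'_j}{|a_j|+\sqrt b}.$$
Here $w_j'$ is within $\sqrt b$ of $t_jw_j$, where $t_j=|a_j|/(|a_j|+\sqrt b)\in[0,1]$. Shrinking rows increases neither of the constrained norms. So the new weights exceed the norm bounds by at most $C\sqrt b$, and $(1-C\sqrt b)f'\in\mathcal F$.

Lemma 5 gives $\|f'\|\le\|\hat f1_B\|+\varepsilon\|\hat f\|$, and therefore
$$\|f'\|^2\le\|\hat f\|^2-\|\hat f1_{B^c}\|^2+3\varepsilon\|\hat f\|^2.\tag{12}$$
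Compare $\hat f$ with $(1-C\sqrt b)f'$. By optimality, (9) and Lemma 14,
$$\frac n8\big(\|\hat f\|^2-\|f'\|^2\big)\le Z_n(\hat f-f')+o_p(\log n).$$

The function $(\hat f-f')/b$ is a $2m$-neuron network bounded by $|x|$. Lemma 2 therefore gives $Z_n(\hat f-f')=O_p(\sqrt n\,b)=O_p(\sqrt{\log n})$. Together with (12) and $n\|\hat f\|^2\ge c\log n$, this gives
$$\|\hat f1_{B^c}\|^2\le(3\varepsilon+o_p(1))\|\hat f\|^2.$$
By Cauchy–Schwarz on $B$ and on $B^c$, $\iota(\hat f)\le\sqrt\varepsilon+\sqrt{3\varepsilon}+o_p(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## C Technical Results for Mean Imputation

### C.1 Proof of Theorem 7

Let $g_n$ be $m$-neuron networks with $\|g_n\|=1$ and $\iota(g_n)\to0$. We claim that a subsequence of $\mathcal R\nu_{g_n}$ converges in $L_2(\mu)$ to a function $H$ that is essentially unbounded and satisfies $\mu\{H=t\}=0$ for every $t>0$.

By (3), the claim implies the theorem. If part 1 failed, there would be such a sequence with $\mu\{\rho_{g_n}>2\}\to0$, and its limit would be bounded. If part 2 failed, there would be one with $\mu\{|\rho_{g_n}-1|\le1/n\}>b$, and its limit would equal $p/(p-1)$ on a set of positive measure.

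*Step 1: the limit measure.* Pass to a subsequence along which the neuron directions converge to $v_1,\dots,v_m$ and $\nu_{g_n}$ converges weakly to a probability measure $\nu$. On a closed cap that avoids all the hyperplanes $v_j^\perp$, the function $g_n$ is eventually linear. It tends to zero in $L_1$ there, and hence uniformly. Thus $\nu=\sum_j\nu^{(j)}$, where $\nu^{(j)}\ge0$ is supported on $v_j^\perp$.

*Step 2: strong convergence.* If $x$ splits a triple of nodes of diameter $\delta$, then $|y\cdot x|\le\delta$ for each node $y$ of the triple. By (1), $g_n^2$ is therefore at most $C$ plus a bounded number of terms $C\delta^{-1}1\{|y\cdot x|\le\delta\}$. Such a slab meets a cap of radius $r$ in measure at most $C\delta r^{p-2}$. So the bound
$$\nu'(B(x,r))\le Cr^{p-2}\qquad(x\in\mathbb S,\ r>0)\tag{13}$$
holds uniformly for $\nu'=\nu_{g_n}$. It then also holds for $\nu$ and for each $\nu^{(j)}$.

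Let $\nu'$ satisfy (13), let $N\ge2$, and put $s=1-1/N$. The expansion of the Poisson kernel in spherical harmonics, followed by a dyadic decomposition in $|x-y|$, gives
$$\sum_ls^l\|\nu'_l\|^2=\iint\frac{1-s^2}{|x-sy|^p}\,d\nu'(x)\,d\nu'(y)\le\frac CN\sum_{i\ge0}\Big(\frac{2^i}N\Big)^{-p}\Big(\frac{2^i}N\Big)^{p-2}\le CN .$$
Hence $\sum_{l\le N}\|\nu_l'\|^2\le CN$. Since $p\ge4$, Lemma 1 and a dyadic sum give
$$\sum_{l>N}\|(\mathcal R\nu')_l\|^2\le CN^{3-p}\to0.$$
Weak convergence gives convergence of each harmonic component. Therefore
$$\mathcal R\nu_{g_n}\to H=\sum_jH_j\quad\text{in }L_2(\mu),$$
where $H_j=\mathcal R\nu^{(j)}$ is a nonnegative $L_2$ function and $\int H\,d\mu=1$.

*Step 3: translation invariance.* Extend $H_j$ to $\mathbb R^p\setminus\{0\}$ by $H_j(e)=H_j(e/|e|)/|e|$. For continuous compactly supported $\phi$, polar coordinates and the self-adjointness of $\mathcal R$ give
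$$\int_{\mathbb R^p}H_j\,\phi=c\int\Big(\int_{x^\perp}\phi\Big)\,d\nu^{(j)}(x),$$
where the inner integral is with respect to Lebesgue measure on $x^\perp$. For $x$ in the support of $\nu^{(j)}$, the hyperplane $x^\perp$ contains $v_j$. The right side is thus unchanged when $\phi$ is translated along $v_j$. So $H_j$ has a finite version that is invariant under translations along $v_j$.

*Step 4: unboundedness.* For some $j$ and some $c>0$, we have $H_j>c$ on a bounded set of positive Lebesgue measure. Translate this set far along $v_j$. On the translate, $|e|H_j(e)$ is as large as we wish. Hence $H\ge H_j$ is essentially unbounded on $\mathbb S$.

*Step 5: no positive atoms.* Suppose that $E=\{e\in\mathbb R^p:H(e)=t/|e|\}$ has positive measure for some $t>0$. Choose nonzero multiples $y_j$ of $v_j$ that lie in a common open half-space, and put $y_I=\sum_{j\in I}y_j$. Then $y_I\ne0$ for nonempty $I$. Translation is continuous in $L_1$, so if the $y_j$ are small, the set $E'=\bigcap_I(E-y_I)$ has positive measure.

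The alternating sum $\sum_I(-1)^{|I|}H_j(e+y_I)$ vanishes for every $j$, by Step 3. Hence
$$\sum_{I\subset\{1,\dots,m\}}\frac{(-1)^{|I|}}{|e+y_I|}=0\qquad\text{for almost every }e\in E'.$$
The left side is real analytic outside a finite set, whose complement is connected. It must therefore vanish identically there. But it tends to infinity as $e\to0$, a contradiction. ∎

### C.2 Proof of Lemma 8

Normalize $\|g_n\|=1$. A homogeneous perturbation with $\|\cdot\|_\infty$ norm $o(1)$ changes $g_n\circ P_e$ by $o(1)$ in norm, uniformly in $e$. By (3), it does not affect either conclusion.

*Reduction to a plane.* Since $1\le\|g_n\|_\infty\,\iota(g_n)$, we have $\|g_n\|_\infty\to\infty$. By (1), some triple of nodes has diameter $\delta\to0$, and its members come from the three different neurons. The odd part of $g_n$ is linear and tends to zero in $L_1$, so we may discard it. This leaves
$$g_n(x)=\sum_{j=1}^3c_j|w_j\cdot x|,\qquad w_j\in\mathbb S,\quad|w_j-w_{j'}|\le\delta,\quad|c_1|=\max_j|c_j|.$$

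Let $J=\sum_jc_jw_j$. For $x\in\mathbb S$ with $|w_1\cdot x|>\delta$, we have $g_n(x)=\operatorname{sgn}(w_1\cdot x)\,J\cdot x$. Since $g_n\to0$ in $L_1$, it follows that $J\to0$. Also $\|g_n\|_\infty\le|J|+6\delta|c_1|$, so $|c_1|\to\infty$.

Replace $w_1$ by $w_1-J/c_1$, and call the resulting function $t$. Then $\|t-g_n\|_\infty\le|J|\to0$, and now $\sum_jc_jw_j=0$. The three vectors lie in a plane with an orthonormal basis $v=w_2$, $u$, and they are within some $\eta\to0$ of $v$. If $|v\cdot x|>\eta|x|$, the three inner products $w_j\cdot x$ have the same sign, so $t(x)=0$. Thus $t(x)=F(v\cdot x,u\cdot x)$, where $F$ is homogeneous and vanishes on the unit circle outside $\{|y_1|\le\eta\}$.

*The factor $\rho$.* Let $G$ be standard Gaussian. The pair $(v\cdot P_eG,u\cdot P_eG)$ has covariance $\Sigma=I_2-qq^T$, where $q=(v\cdot e,u\cdot e)$. Since $p\ge3$, we have $|q|<1$ for almost every $e$. In polar coordinates,
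$$\mathbb E\,t(P_eG)^2=\frac1\pi\int_{|y|=1}\frac{F(y)^2}{(\det\Sigma)^{1/2}\,(y^T\Sigma^{-1}y)^2}\,dy,\qquad\mathbb E\,t(G)^2=\frac1\pi\int_{|y|=1}F(y)^2\,dy.$$
So $\rho_t(e)$ is an average of $(\det\Sigma)^{-1/2}(y^T\Sigma^{-1}y)^{-2}$ over points $y$ that tend to $\pm(0,1)$. At these two points the value is $(\det\Sigma)^{3/2}/\Sigma_{11}^2=\varrho(q)$. The convergence is uniform on $\{|q|\le1-a\}$ for each $a>0$, and the law of $q$ does not depend on $n$. This proves the first assertion.

*Orthogonality.* By Cauchy–Schwarz,
$$\langle t\circ P_e,t\rangle^2\le\|t\circ P_e\|^2\int t(x)^2\,1\{|v\cdot P_ex|\le\eta\}\,d\mu(x).$$
The first factor is bounded in measure, by (3). The average of the second over $e$ is at most
$$\|t\|^2\sup_{v,x\in\mathbb S}\mu\{e:|v\cdot x-(v\cdot e)(x\cdot e)|\le\eta\}.$$
For each pair $v,x$, the polynomial $(v\cdot e)(x\cdot e)$ is nonconstant on $\mathbb S$, so its law has no atoms. By compactness, the supremum tends to zero with $\eta$. ∎

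## D Proof of Proposition 9

Write $\epsilon_n^2=\log n/n$. By (B3), $\rho_{\hat f}(e_j)$ has the law of $\rho_{\hat f}(e)$ with $e\sim\mu$ independent of $\hat f$. Hence (3) and Proposition 4 give $\|\hat f\circ P_j\|=O_p(\epsilon_n)$. Note also that $\hat f\circ P_j\in\mathcal F$ and $\bar X_j=O_p(n^{-1/2})$. We work on the event that $\max_i|X_i|\le\log n$ and $|\bar X_j|\le1$.

The lazy objective is $\lambda$-strongly convex, so $\lambda|\Delta\theta_j|$ is at most the norm of its gradient at zero. With $q_i=\sigma(\hat f(\tilde X_i))-1/2$, this gives
$$|\Delta\theta_j|\le\frac{|\Phi^T\xi|+|\Phi^Tq|}{n\lambda},\qquad|q_i|\le|\hat f(P_jX_i)|+C|\bar X_j|.\tag{14}$$

*Case (a) of (B4).* Condition on the inputs. Each preactivation at $\tilde X_i$ is one of a bounded number of polynomials of bounded degree in $\theta$. A collection of $O(n)$ such polynomials in a fixed number of variables has at most $n^C$ sign vectors (Warren, 1968). So there are at most $n^C$ activation patterns.

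For a fixed pattern, $\nabla_\theta h_\theta(\tilde X_i)$ is $C\log n$-Lipschitz in $\theta$. The set of possible columns of $\Phi$ therefore has a $1/n$-net in the maximum norm with $n^C$ elements. Apply Hoeffding's inequality on this net. Since each column has Euclidean norm at most $\|K\|_{op}^{1/2}$,
$$|\Phi^T\xi|=O_p(\sqrt{\log n})\,\big(1+\|K\|_{op}^{1/2}\big).$$

Next, $a^2\le C\log n\cdot\log\cosh(a/2)$ for $|a|\le C\log n$. Lemma 14, applied to $\hat f\circ P_j$, then gives $|q|=O_p(\log n)$. Hence $|\Phi^Tq|\le\|K\|_{op}^{1/2}\,O_p(\log n)$. By (14), $|\Delta\theta_j|=O_p(n^{-3/4}\log n)=o_p(\epsilon_n)$.

*Case (b) of (B4).* For $L=2$ and $|b|\le1$, each coordinate of $x\mapsto\nabla_\theta h_\theta(P_jx+be_j)$ is an affine function times the indicator of a half-space, with envelope $C(1+|x|)$. Lemma 2 gives $|\Phi^T\xi|=O_p(\sqrt n)$. Applying the same lemma to the functions $(1+|x|)|f(P_jx)|$, $f\in\mathcal F$, gives
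$$\frac1n|\Phi^Tq|\le C\,\mathbb E_X\big[(1+|X|)\,|\hat f(P_jX)|\big]+O_p(n^{-1/2}).$$

For independent $e,x\sim\mu$, the vector $P_ex$ is spherically symmetric and has norm at most one. So if $e_j$ is replaced by $e\sim\mu$, the expectation above has average at most $C\int|\hat f|\,d\mu$. By (B3), Markov's inequality and Theorem 6, that expectation is $o_p(\epsilon_n)$. Again (14) gives $|\Delta\theta_j|=o_p(\epsilon_n)$.

*The held-out moments.* Networks are Lipschitz in their inputs and locally Lipschitz in their weights, so
$$|\hat g_j(x)-\hat f(P_jx)|\le o_p(\epsilon_n)(1+|x|)\qquad\text{for all }x.\tag{15}$$
With (6), this gives $\mathbb E_X[\hat f^4+\hat g_j^4]=o_p(\epsilon_n^2)$.

Condition on the fitted networks. The loss difference at a new observation is
$$d=-\frac\xi2(\hat g_j-\hat f)+\log\cosh\frac{\hat g_j}2-\log\cosh\frac{\hat f}2,$$
and $|d|\le|\hat g_j-\hat f|$. Since $\xi$ is a symmetric sign independent of $X$,
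$$\mathbb Ed=\frac{\|\hat g_j\|^2-\|\hat f\|^2}8+o_p(\epsilon_n^2),\quad\mathbb Ed^2=\frac{\|\hat g_j-\hat f\|^2}4+o_p(\epsilon_n^2),\quad\mathbb Ed^4=o_p(\epsilon_n^2).\tag{16}$$
By Chebyshev's inequality, the held-out averages of $d$ and $d^2$ are within $O_p(\epsilon_n/\sqrt n)=o_p(\epsilon_n^2)$ of their means. Also $\hat\psi_j^2=O_p(\epsilon_n^4)$. Finally, (15) allows us to replace $\hat g_j$ by $\hat f\circ P_j$ in (16). ∎

## E Proof of the Main Results

Write $\rho=\rho_{\hat f}(e_j)$. Recall that $\rho$ has the law of $\rho_{\hat f}(e)$ for an independent $e\sim\mu$, and that $\rho=O_p(1)$. The triangle inequality gives
$$|\sqrt\rho-1|\le\frac{\|\hat f\circ P_j-\hat f\|}{\|\hat f\|}\le\sqrt\rho+1.$$
Fix $a>0$. On the event $|\rho-1|\ge a$, Propositions 4 and 9 therefore give
$$T_j=(1+o_p(1))\,\frac{\sqrt{n'}\,\|\hat f\|^2\,(\rho-1)}{4\,\|\hat f\circ P_j-\hat f\|}.\tag{17}$$
On this event, outside a set of vanishing probability, $T_j$ has the sign of $\rho-1$ and
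$$c\,|\sqrt\rho-1|\le\frac{|T_j|}{\sqrt{\log n}}\le C(\sqrt\rho+1).\tag{18}$$

### E.1 Proof of Theorem 10

By (3) and Markov's inequality,
$$\mathbb P(\rho\le1-a)\ge1-\frac{1-1/p}{1-a}-o(1).$$
For small $a$, the limit of the right side exceeds $b$. Now apply (18). ∎

### E.2 Proof of Theorem 11

Condition on $\hat f$ and apply Theorems 6 and 7. This gives
$$\lim_{a\downarrow0}\limsup_{n\to\infty}\mathbb P(|\rho-1|\le a)=0,\qquad\liminf_{n\to\infty}\mathbb P(\rho>2)\ge\pi(p,m).$$
Parts 1 and 2 follow from (18) and Propositions 4 and 9.

For part 3, $\mathcal F_{-j}$ is the same network class in $p-1$ variables, and those variables satisfy (B1). By Proposition 4, the retrained network satisfies
$$\frac{n\|\hat g_j\|^2}{8\log n}\xrightarrow{p}\frac{p-2}3\Big\lfloor\frac m3\Big\rfloor.$$
By (6), the moment bounds (16) and the argument after them apply to this network too. Hence $n\hat\psi_j/\log n\xrightarrow{p}-\lfloor m/3\rfloor/3$, and $\hat\tau_j^2$ has exact order $\log n/n$. So $T_j\xrightarrow{p}-\infty$. ∎

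### E.3 Proof of Theorem 12

By (B3), the joint law of the quantities $\rho_{\hat f}(e_j)$ and $\langle\hat f\circ P_j,\hat f\rangle/\|\hat f\|^2$, $j\le p$, is unchanged when each $e_j$ is replaced by $Oe_j$, where $O$ is an independent Haar orthogonal matrix. For any fixed orthonormal pair $(v,u)$, the pair $(O^Tv,O^Tu)$ has the law of $(V,U)$.

Lemma 8 holds along every sequence with $\iota(g_n)\to0$, so it holds uniformly as $\iota(g)\to0$. Conditioning on $\hat f$ and using Theorem 6, we obtain
$$\big(\rho_{\hat f}(e_j)\big)_{j\le p}\xrightarrow{d}(\varrho_j)_{j\le p},\qquad\frac{\|\hat f\circ P_j-\hat f\|^2}{\|\hat f\|^2}=\rho_{\hat f}(e_j)+1+o_p(1).$$
Also $n'\|\hat f\|^2/\log n\xrightarrow{p}8\omega(p-1)/3$, by Proposition 4. Substituting into Proposition 9 proves the theorem. ∎

### E.4 Proof of Corollary 13

The pair $(V_1,U_1)$ is distributed as two coordinates of a uniform unit vector. Hence
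$$B_1=1-V_1^2\sim\mathrm{Beta}\big(\tfrac{p-1}2,\tfrac12\big),\qquad B_2=\frac{1-V_1^2-U_1^2}{1-V_1^2}\sim\mathrm{Beta}\big(\tfrac{p-2}2,\tfrac12\big)$$
are independent, and $\varrho_1^2=B_2^3/B_1$. In particular, $\mathbb P(\varrho_1=1)=0$. By Theorem 12, the vector of rejection indicators at any fixed level converges in law to $(1\{\varrho_j>1\})_{j\le p}$. Moreover,
$$\pi_p=\mathbb P(-\log B_1>-3\log B_2).$$

Let $Z,Z'$ be independent standard normal variables. If $B\sim\mathrm{Beta}(q/2,1/2)$ with $q\ge1$, then $-\log B$ has density proportional to $e^{-qt/2}(1-e^{-t})^{-1/2}$.

- Its ratio to the density of $Z^2/q$ is proportional to $(t/(1-e^{-t}))^{1/2}$, which is increasing.
- Its ratio to the density of $Z^2/(q-1/2)$ is proportional to $(t/\sinh(t/2))^{1/2}$, which is decreasing.

So $-\log B$ lies stochastically between $Z^2/q$ and $Z^2/(q-1/2)$. Both bounds on $\pi_p$ now follow from $\mathbb P(|Z'|<s|Z|)=\frac2\pi\arctan s$.

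As $p\to\infty$, the vector $\sqrt p\,(V_1,U_1,V_2,U_2)$ converges in law to four independent standard normal variables, and
$$2p\log\varrho_j=pV_j^2-3pU_j^2+o_p(1).$$
The indicators $1\{\varrho_j>1\}$ are exchangeable, their means tend to $1/3$, and their pairwise covariances tend to zero. By Chebyshev's inequality, their average tends to $1/3$ in probability. ∎
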